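\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Growing One Decision Tree That Prunes Well\\ for Any Loss and Every Feature Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree ensemble can be pruned optimally for average tree error plus feature cost, but the result is optimal only among prunings of that ensemble. We show how to grow a tree whose prunings compete with \emph{all} adaptive decision rules. The input is a sample of $N$ examples, arbitrary feature costs, and an arbitrary table of polynomially bounded integer losses. A deterministic polynomial-time algorithm outputs one tree with at most $N$ leaves. For every decision rule, some mixture of two prunings of this tree has no larger loss and at most $O(\log N)$ times the average feature cost. The factor does not depend on the number of classes, the number of features or the costs, and it is best possible up to a constant unless $\mathrm{P}=\mathrm{NP}$. A special case is an $O(\log N)$-approximation for decision region determination under a uniform prior, however the regions overlap. The algorithm is a local search over polynomially many trees that borrow from one another.
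\end{abstract}

\section{Introduction}
In medical diagnosis, web search and surveillance, a classifier pays in time or money for each feature it reads. Most inputs can be handled with a few cheap features, so the classifier should decide as it goes what to read next and when to stop. The learning problem is to find the most accurate such rule within a budget on average cost.

Nan, Wang and Saligrama approached this problem in two stages. They first grow trees greedily, with an $O(\log N)$ guarantee on the worst-case cost of driving an impurity function to zero \cite{nan15}. They then prune the ensemble with a linear program that exactly minimizes average tree error plus $\lambda$ times feature cost \cite{nan16a,nan16b}. The two guarantees do not combine. The first concerns the fully grown tree, and the second compares only with other prunings. Section~\ref{sec:grow} gives a sample on which greedy growth followed by optimal pruning pays $\Omega(N)$ times too much for a given error.

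This paper supplies a growing stage after which optimal pruning is near-optimal among all rules. Our main result, Theorem~\ref{thm:main}, constructs one tree $\cT^*$ such that for every $\lambda\ge0$ and every adaptive rule $\pi$,
\begin{equation}\label{eq:main}
\min_{\cT\text{ a pruning of }\cT^*}\bigl[\err(\cT)+\lambda\,\cost(\cT)\bigr]\;\le\;\err(\pi)+\rho\,\lambda\,\cost(\pi),
\end{equation}
where $\rho=O(\log N)$ for polynomially bounded integer losses. The error of $\pi$ has coefficient one and there is no additive term, so no accuracy is given up. The rule $\pi$ may be any pruned ensemble, scored by the true error of its vote. The factor is the same for two classes, for $N$ classes, and for quantized regression. It matches the lower bound that already holds for error-free binary classification.

\section{Related Work}
Cost-complexity pruning \cite{cart} trades error against tree size. Sherali et al.\ \cite{sherali} described the prunings of one tree by an integral polytope, and Nan et al.\ \cite{nan16a} extended this to ensembles that share features. Hellerstein et al.\ \cite{hps} use randomized prunings of a given strategy to meet a budget in expectation. All of these take the trees as input. Practical methods that choose the trees as well \cite{ling,xu,nan17} give no approximation guarantee against the best adaptive rule.

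Such guarantees are well understood when errors are forbidden. A factor of $O(\log N)$ is achievable for identifying the example \cite{gnr,zhuo,szy} and for determining its class \cite{cls,navidi}. In decision region determination an example may have several acceptable answers \cite{javdani}. The polynomial-time ratios for that problem in \cite{javdani,navidi} grow with the size or the overlap of the regions. These papers allow arbitrary priors, whereas we use the empirical distribution of a sample.

When errors are allowed, the published guarantees that we know of relax the error along with the cost. This holds for early stopping of greedy trees \cite{nanmax} and for the bicriteria algorithm of Saettler et al.\ \cite{slp}, which treats oblivious trees.

We use several known ideas. Our guide tree is a cost-sensitive greedy splitting tree, in the manner of \cite{guillory}. Following a competing tree along majority outcomes is standard \cite{hegedus,gnr,cls,navidi}. Improving a solution by merging it with a proposal resembles expansion moves \cite{bvz}. Our filters come from non-oblivious local search, whose objective depends on how many times each element is covered, as in \cite{fw,gll}.

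\section{Background and Notations}
The sample is $S=\{1,\dots,N\}$. Example $i$ has a vector $\mathbf{x}^{(i)}$ of $K$ discrete features, and different examples may have the same vector. Feature $k$ has rational cost $c_k>0$. There are $M$ possible predictions, and predicting $m$ on example $i$ incurs a given loss $\ell_i(m)\in\{0,1,\dots,W\}$, where $W\ge1$. Ordinary classification has $W=1$ and $\ell_i(m)=\one[m\neq y^{(i)}]$.

Each internal node of a decision tree reads one feature and has a branch for each value. Each leaf makes a prediction. An example pays once for each distinct feature it reads, so we assume that no feature is repeated on a path. A multiway split can be replaced by binary splits at no extra cost. We write

\smallskip
$\err(\cT)\equiv$ the sum over $S$ of the losses of $\cT$,

$\cost(\cT)\equiv$ the sum over $S$ of the feature costs paid in $\cT$.
\smallskip

\noindent Dividing by $N$ gives the usual averages. Every deterministic adaptive rule, including an ensemble with any voting scheme, is a decision tree with the same predictions and costs. A randomized rule is a distribution over trees, and its error and cost are expectations.

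To \emph{reduce} a tree, delete the branches that no example takes and contract the nodes left with one child. This preserves the predictions on the sample and increases no cost. A reduced tree has at most $N$ leaves and depth at most $N-1$. Where needed, we restore a missing branch as an arbitrary leaf. Our algorithm reduces every tree it builds.

A \emph{pruning} collapses some subtrees to leaves and gives each leaf the prediction of least total loss. The prunings of a tree are the vertices of an explicit polytope on which $\err$ and $\cost$ are linear \cite{sherali,nan16a}.

For a vector $u$ indexed by examples, $u(R)=\sum_{i\in R}u(i)$. The indicator vector of $R$ is $\one_R$, products of vectors are entrywise, and $t_+=\max\{t,0\}$.

\section{Growing with Feature Costs}\label{sec:grow}
We first show that greedy growth is not enough. Take binary features $0,1,\dots,q$ of unit cost and $N=3q+1$ examples. Each feature $k\ge1$ equals $1$ only on its own pair of examples, one positive and one negative. Feature $0$ equals $1$ only on one further positive example. The remaining $q$ examples are negative and all zero. Reading feature $0$ alone gives $q$ errors at total cost $N$.

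The greedy rule of \cite{nan15} with the pairs impurity minimizes the largest number of opposite-label pairs in a child. It therefore reads features $1,\dots,q$ before feature $0$. Every proper pruning of the resulting tree makes $q+1$ errors, and the full tree costs at least $q(q+1)$.

We now construct a good tree for a single tradeoff. Fix $\eta\in(0,1]$ and \emph{prices} $a_k\ge\eta$. Later we take $a_k=\lambda c_k+\eta$. For a set or multiset $A$ of features, $a(A)$ is its total price counted with multiplicity. Let $a(\cT,i)$ be the price that example $i$ pays in $\cT$. The \emph{value} of $\cT$ at $i$ is its loss plus $a(\cT,i)$, so lower values are better. Set
\begin{equation}\label{eq:const}
\varepsilon=\tfrac1{1200},\qquad \Lambda=\lceil\log_2(2NW/\eta)\rceil,\qquad n=40\Lambda,\qquad \alpha=75n .
\end{equation}
Note that $16\varepsilon\alpha=n$.

We would like to solve small subsets of $S$ first and reuse the solutions. However, a tree built for a set $Y$ is later applied to only part of $Y$, and a low total value on $Y$ says little about that part. We therefore seek trees that cannot be much improved on any part that is cheap to recognize.

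\paragraph{The guide tree:}
The \emph{center} $z^Y$ of a nonempty set $Y\subseteq S$ is the vector of most frequent feature values in $Y$, with ties broken arbitrarily. It need not be an example. Let
\[
E_k(Y)=\{i\in Y: x^{(i)}_k\ne z^Y_k\}.
\]
The guide tree has root $S$. A node $Y$ is a leaf if its examples all have the same feature vector. Otherwise it is split on a feature $k(Y)$ maximizing $|E_k(Y)|/a_k$. Put $\theta(Y)=|E_{k(Y)}(Y)|/|Y|$, and $\theta(Y)=0$ at leaves. Each child of $Y$ has at most $(1-\theta(Y))|Y|$ examples, so
\begin{equation}\label{eq:theta}
\sum_{Y\ni i}\theta(Y)\le\ln N\qquad\text{for every }i\in S.
\end{equation}
Call $Y$ \emph{$B$-quiet} if
\begin{equation}\label{eq:quiet}
|E_k(Y)|\le\varepsilon\,a_k|Y|/B\qquad\text{for every feature }k.
\end{equation}
Leaves are $B$-quiet for every $B$. If $Y$ is not $B$-quiet, then $a_{k(Y)}<(B/\varepsilon)\theta(Y)$. By \eqref{eq:theta}, every example $i$ therefore satisfies
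\begin{equation}\label{eq:loud}
\sum_{Y\ni i,\ Y\text{ not $B$-quiet}}a_{k(Y)}\le (B/\varepsilon)\ln N .
\end{equation}

\paragraph{States:}
We arrange the subproblems in a forest of \emph{states}. A state $s=(Z,B)$ consists of a scale $B$ and a $B$-quiet guide node $Z$. The roots are the states $(Y,\eta)$ with $Y$ a topmost $\eta$-quiet node. A state with $B\ge W$ is \emph{terminal}. Every other state has two kinds of children, both taken from the guide subtree at $Z$.
\begin{itemize}
\item The \emph{raise} children are the states $(Y,2B)$ with $Y$ a topmost $2B$-quiet node, possibly $Z$ itself.
\item The \emph{shrink} children are the states $(Y,B)$ with $Y$ topmost among the $B$-quiet nodes of size at most $|Z|/2$.
\end{itemize}
States reached by different routes are kept distinct.

The raise children partition $Z$. The shrink children are disjoint, and they cover every example of $Z$ that differs from $z^Z$, because a guide leaf with more than $|Z|/2$ examples consists of copies of $z^Z$. A path has at most $\log_2N$ shrink steps and at most $\log_2(2W/\eta)$ raise steps. So the depth is at most $\Lambda$, and there are at most $2^{\Lambda+1}N$ states.

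Let $s=(Z,B)$ be nonterminal and let $a_k\le B$. Descend from $s$ through shrink children, stopping on each branch at the first state whose center differs from $z^Z$ in coordinate $k$. Let $\cD(s,k)$ be the set of states at which we stop. We write $Z_t$ for the example set of a state $t$.

\begin{lemma}\label{lem:route}
The sets $Z_t$ for $t\in\cD(s,k)$ are disjoint, cover $E_k(Z)$, and have total size at most $2|E_k(Z)|$. Sending the examples of $E_k(Z)$ down the guide tree from $Z$ to these sets has total price at most $2a_k|Z|\ln N$.
\end{lemma}
\begin{proof}
Write $z=z^Z$ and $E=E_k(Z)$. Disjointness is clear. Suppose a state has a center that agrees with $z$ at $k$. Its examples from $E$ differ from that center, so they lie in shrink children. Sizes halve at each step, so every example of $E$ reaches $\cD(s,k)$. For $t\in\cD(s,k)$, some other value of feature $k$ is at least as frequent in $Z_t$ as $z_k$. Hence at least half of $Z_t$ lies in $E$.

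By \eqref{eq:loud} and \eqref{eq:quiet}, the price paid at nodes that are not $B$-quiet is at most $|E|(B/\varepsilon)\ln N\le a_k|Z|\ln N$.

Now let $Y$ be a $B$-quiet node whose feature is read on the way. Then $Y$ lies at or below some state $(Z',B)$ of the descent whose center agrees with $z$ at $k$, and strictly above the next shrink child. Thus $|Y|>|Z'|/2$. It follows that $|E\cap Y|\le|E_k(Z')|\le\varepsilon|Z'|<|Y|/2$, so $z^Y_k=z_k$ and $E\cap Y=E_k(Y)$. By the choice of $k(Y)$, the price paid at $Y$ is at most
\[
a_{k(Y)}|E_k(Y)|\le a_k\theta(Y)|Y|.
\]
By \eqref{eq:theta}, these terms sum to at most $a_k|Z|\ln N$.
\end{proof}

\paragraph{A soft threshold:}
We will approximate a conjunction by counting disagreements with the center. For integers $X\ge0$, define
\[
d(X)=\frac{2^{-(X-n)_+}}{n+2},\qquad \Psi(X)=\sum_{j\ge X}d(j),\qquad G(X)=\Psi(X)+X\,d(X-1),
\]
where the last product is zero at $X=0$. The function $\Psi$ starts at $1$, falls linearly to nearly zero, and then has a geometric tail. Define also
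\[
h_1(X)=\frac{n\,(1-G(X))}{X},\qquad h_2(X)=n\,d(X),\qquad h_3(X)=\Bigl(n\,d(X)-\frac{G(X)}6\Bigr)_+,
\]
with $h_1(0)=0$.

\begin{lemma}\label{lem:identity}
The functions $\Psi,h_1,h_2,h_3$ take values in $[0,1]$. For all integers $X,\delta\ge0$, there is $\zeta\in[0,2^{1-n}]$ such that
\begin{equation}\label{eq:identity}
\begin{split}
\one[\delta=0]={}&\bigl(G(X)-6n\delta\,d(X)\bigr)+\one[\delta=0]\,\frac Xn\,h_1(X)\\
&+6(\delta-1)_+\,h_2(X)+6\cdot\one[\delta\ge1]\,h_3(X)-\zeta .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
The sequence $d$ is nonincreasing, sums to $1$, and is at most $1/n$. Hence $X\,d(X-1)\le1-\Psi(X)\le X/n$. This gives $0\le1-G(X)\le X/n$, and the stated ranges follow.

For $\delta=0$, equation \eqref{eq:identity} holds with $\zeta=0$. For $\delta\ge1$, it holds with $\zeta=(G(X)-6n\,d(X))_+$. If $X\le2n$, then $G(X)\le(n+2+2X)\,d(X)\le6n\,d(X)$, so $\zeta=0$. If $X>2n$, then $\zeta\le G(X)=(2+2X)2^{n-X}/(n+2)\le2^{1-n}$.
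\end{proof}

\paragraph{Offers and filters:}
Each state $s=(Z,B)$ holds a tree $\sigma_s$, initially a single leaf. Let $v_s$ be the vector of its values on $Z$. The algorithm only decreases $v_s(Z)$, so $v_s(Z)\le W|Z|$ throughout.

An \emph{offer} on $Z$ is a nonnegative vector $u$ together with a procedure that, for any $R\subseteq Z$, builds a tree whose total value on $R$ is at most $u(R)$. The value vector of a tree is an offer, and so is any restriction of an offer.

Let $u$ be an offer at a nonterminal state $s$, and put $g=v_s-u$. For a multiset $P$ of features, each of price at most $B$, let $X(i)$ count the members $k$ of $P$ with $i\in E_k(Z)$. Consider
\[
J(P)=\ip{g}{\Psi(X)}-\frac{|Z|}{2nB}\,a(P)^2 .
\]
Start from $P=\emptyset$, and add or remove one copy of one feature as long as this increases $J$ by at least $\eta$. The final multiset $P$ is the \emph{filter} of $u$ at $s$. For a function $h$ with values in $[0,1]$, the \emph{blend} $u^h$ is
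\begin{equation}\label{eq:blend}
u^h(i)=h(X(i))\,u(i)+\bigl(1-h(X(i))\bigr)\,v_s(i)+a(P).
\end{equation}
A blend is again an offer. Given $R$, read the features of $P$, which determines $X$. On each level set $R'$ of $X$ in $R$, run $\sigma_s$ if $v_s(R')\le u(R')$, and otherwise run the tree that $u$ supplies for $R'$.

Every state has a list $\cC_s$ of offers, defined from the top down. The list of a root consists of $v_s$ and the $M$ loss vectors $(\ell_i(m))_i$. The list of a child $t$ of $s$ consists of $v_t$ and the restrictions of $u,u^{h_1},u^{h_2},u^{h_3}$ for every $u\in\cC_s$.

\begin{lemma}\label{lem:size}
Every entry of every listed offer is at most $V=3\cdot2^\Lambda nNW$. Moreover, $2^{1-n}V\le n\eta$.
\end{lemma}
\begin{proof}
Loss vectors and the vectors $v_s$ have entries at most $NW$. Suppose the entries in $\cC_s$ are at most $V'$. From $J(P)\ge J(\emptyset)$ we get $a(P)^2\le2nBV'$, and so $a(P)\le nW+V'/2$. The blends therefore have entries at most $\frac32V'+nW$. After $\Lambda$ levels, the bound is at most $(3/2)^\Lambda(N+2n)W\le V$. The last claim follows from $NW\le2^{\Lambda-1}\eta$ and $n=40\Lambda$.
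\end{proof}

\paragraph{The algorithm:}
At a nonterminal state $s=(Z,B)$, we consider three kinds of replacement for $\sigma_s$.
\begin{description}
\item[Raise.] Follow the guide tree to the raise child $t$ that contains the example, and run $\sigma_t$.
\item[Dispatch $k$, for $a_k\le B$.] Read feature $k$. If it equals $z^Z_k$, run $\sigma_s$. Otherwise follow the guide tree to the state $t\in\cD(s,k)$ that contains the example, and run $\sigma_t$.
\item[Adopt $u$, for $u\in\cC_s$.] Use the tree that the blend $u^\Psi$ supplies for $Z$.
\end{description}
While some replacement at some state lowers $v_s(Z)$ by at least $\eta$, we perform it and recompute all lists and filters. The output tree follows the guide tree to a root state $s$ and then runs $\sigma_s$.

To state the guarantee, we allow a competing tree $\pi$ to have offers at its leaves. Let $u_\pi(i)$ be the $i$th entry of the offer at the leaf that example $i$ reaches. A leaf labeled $v_s$ keeps the current tree, so such a $\pi$ can challenge $\sigma_s$ on only a part of $Z$. Put
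\[
\varphi(c,B)=\max\{B,\;5c-2B\}.
\]

\begin{theorem}\label{thm:stable}
When the algorithm stops, every state $s=(Z,B)$ and every tree $\pi$ with leaves labeled from $\cC_s$ satisfy
\begin{equation}\label{eq:stable}
v_s(Z)-u_\pi(Z)\le\alpha\sum_{i\in Z}\varphi\bigl(a(\pi,i),B\bigr).
\end{equation}
\end{theorem}
\begin{proof}
We use induction upward through the forest of states. At a terminal state, the left side is at most $W|Z|\le B|Z|$, which suffices.

Let $s$ be nonterminal, and write $E_k=E_k(Z)$. Let $A$ be the sequence of features that $\pi$ reads on the center $z^Z$.

\medskip\noindent\textbf{Case 1: $a(A)>B$.}
Take the longest prefix of $A$ of price at most $B$. By \eqref{eq:quiet}, at most $\varepsilon|Z|$ examples disagree with the center on this prefix. All other examples also read the next feature, so they have $a(\pi,i)>B$.

Since Raise is not accepted, \eqref{eq:loud} and the induction hypothesis at the raise children give
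\[
v_s(Z)-u_\pi(Z)\le\eta+\frac{2B}{\varepsilon}|Z|\ln N+\alpha\sum_{i\in Z}\varphi\bigl(a(\pi,i),2B\bigr).
\]
We always have $\varphi(c,2B)\le\varphi(c,B)+B$, and for $c>B$ we have $\varphi(c,2B)\le\varphi(c,B)-B$. So the last term is smaller than the right side of \eqref{eq:stable} by at least $\alpha(1-2\varepsilon)B|Z|$. This covers the first two terms, because $\eta\le B$ and $\alpha(1-2\varepsilon)=2995\Lambda\ge1+2400\ln N$.

\medskip\noindent\textbf{Case 2: $a(A)\le B$.}
Let $F$ be the set of examples in $Z$ that agree with the center on all of $A$. By \eqref{eq:quiet}, $|F|\ge(1-\varepsilon)|Z|$. For $k\in A$, let $R_k\subseteq E_k$ consist of the examples whose first disagreement along $A$ is at $k$. The sets $R_k$ partition $Z\setminus F$. Put $U=nB|Z|$.

\smallskip\noindent\emph{Step 1: a bound for subsets of $E_k$.}
Let $k$ be any feature with $a_k\le B$. Since Dispatch $k$ is not accepted, Lemma~\ref{lem:route} gives
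\begin{equation}\label{eq:dispatch}
\sum_{t\in\cD(s,k)}(v_s-v_t)(E_k\cap Z_t)\le a_k|Z|+2a_k|Z|\ln N+\eta\le n\,a_k|Z|.
\end{equation}

Let $R\subseteq E_k$. Let $\tau$ be a tree each of whose leaves receives examples from only one of the sets $R$, $E_k\setminus R$ and $Z\setminus E_k$. Suppose the leaves of the first kind carry offers from $\cC_s$, or their blends by $h_1$, $h_2$ or $h_3$. For $t\in\cD(s,k)$, form $\tau_t$ by labeling the leaves of the second kind with $v_s$ and all remaining leaves with $v_t$. Every label of $\tau_t$ belongs to $\cC_t$, and
\[
(v_s-u_\tau)(R)=\sum_t(v_s-v_t)(E_k\cap Z_t)+\sum_t(v_t-u_{\tau_t})(Z_t).
\]
By \eqref{eq:dispatch} and the induction hypothesis,
\begin{equation}\label{eq:transfer}
(v_s-u_\tau)(R)\le n\,a_k|Z|+\alpha\sum_{t\in\cD(s,k)}\ \sum_{i\in Z_t}\varphi\bigl(a(\tau,i),B\bigr).
\end{equation}
An example with $a(\tau,i)\le2B$ has $\varphi(a(\tau,i),B)\le8B$. By Lemma~\ref{lem:route} and \eqref{eq:quiet}, all such examples together contribute at most
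\begin{equation}\label{eq:damp}
8\alpha B\cdot2|E_k|\le16\varepsilon\alpha\,a_k|Z|=n\,a_k|Z|
\end{equation}
to the right side of \eqref{eq:transfer}.

\smallskip\noindent\emph{Step 2: the examples outside $F$.}
For $k\in A$, apply Step 1 to $R=R_k$ with the following tree $\tau$. It follows $\pi$ along $A$ as far as feature $k$. If it finds a disagreement before $k$, it reads $k$ and stops. If it finds no disagreement up to and including $k$, it stops. Otherwise the example is in $R_k$, and $\tau$ continues as $\pi$ does.

Examples in $R_k$ pay $a(\pi,i)$, and all others pay at most $B$. Summing \eqref{eq:transfer} over $k\in A$ and using \eqref{eq:damp} gives
\begin{equation}\label{eq:outside}
(v_s-u_\pi)(Z\setminus F)\le2U+\alpha\sum_{i\in Z\setminus F}\varphi\bigl(a(\pi,i),B\bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: local optimality of the filter.}
All of $F$ reaches one leaf of $\pi$. Let $u\in\cC_s$ be its label, let $g=v_s-u$, and let $P$ and $X$ be the filter of $u$ and its counts. Put $x=a(P)/(nB)$, so that $a(P)|Z|=xU$. Let $\delta(i)$ be the number of $k\in A$ with $i\in E_k$. Then $F=\{i:\delta(i)=0\}$, and we must bound $\ip{g}{\one_F}$.

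Since Adopt $u$ is not accepted, \eqref{eq:blend} gives
\begin{equation}\label{eq:adopt}
\ip{g}{\Psi(X)}\le a(P)|Z|+\eta\le(x+1)U.
\end{equation}
Adding a feature $k\in A$ to $P$ increases $J$ by less than $\eta$. Using $\eta\le a_k\le B$, we get
\begin{equation}\label{eq:add}
-\ip{g}{\one_{E_k}d(X)}\le\frac{|Z|}{2nB}\bigl(2a(P)a_k+a_k^2\bigr)+\eta\le(x+2)\,a_k|Z|.
\end{equation}
Removing a member $k$ of $P$ gives, in the same way,
\begin{equation}\label{eq:remove}
\ip{g}{\one_{E_k}d(X-1)}\le-\frac{|Z|}{2nB}\bigl(2a(P)a_k-a_k^2\bigr)+\eta\le(2-x)\,a_k|Z|.
\end{equation}
Add \eqref{eq:adopt}, one copy of \eqref{eq:remove} for each member of $P$, and $6n$ copies of \eqref{eq:add} for each $k\in A$. The result is
\begin{equation}\label{eq:tangent}
\ip{g}{G(X)-6n\delta\,d(X)}\le\bigl[(x+1)+x(2-x)+6(x+2)\bigr]U=(-x^2+9x+13)\,U.
\end{equation}

\smallskip\noindent\emph{Step 4: the other terms of \eqref{eq:identity}.}
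Let $a_k\le B$, let $h\in\{h_1,h_2,h_3\}$, and let $R\subseteq E_k$ be a set whose membership is determined by the features $A\cup\{k\}$. Apply Step 1 to the tree that reads these features and uses the blend $u^h$ on $R$. Every example pays at most $2B$, so $(v_s-u^h)(R)\le2n\,a_k|Z|$. By \eqref{eq:blend} and \eqref{eq:quiet},
\begin{equation}\label{eq:piece}
\ip{g}{\one_R\,h(X)}\le2n\,a_k|Z|+a(P)|E_k|\le(2+\varepsilon x)\,n\,a_k|Z|.
\end{equation}
This is the purpose of listing the blends. The price $a(P)$ of computing $X$ is part of the offer, so the induction does not multiply it by $\alpha$.

Counting $P$ with multiplicity, we have
\[
\one_F\,X=\sum_{k\in P}\one_{E_k\cap F},\qquad(\delta-1)_+=\sum_{k\in A}\one_{E_k\setminus R_k},\qquad\one_{Z\setminus F}=\sum_{k\in A}\one_{R_k}.
\]
Inequality \eqref{eq:piece} applies to every set in these sums. Therefore
\begin{align*}
\ip{g}{\one_F\tfrac Xn\,h_1(X)}&\le x(2+\varepsilon x)\,U,\\
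\ip{g}{6(\delta-1)_+h_2(X)+6\cdot\one_{Z\setminus F}\,h_3(X)}&\le12(2+\varepsilon x)\,U.
\end{align*}
Lemma~\ref{lem:size} gives $-\ip{g}{\zeta}\le2^{1-n}V|Z|\le U$. Taking the inner product of \eqref{eq:identity} with $g$, and using these bounds together with \eqref{eq:tangent}, we obtain
\[
(v_s-u_\pi)(F)=\ip{g}{\one_F}\le\bigl[-(1-\varepsilon)x^2+(11+12\varepsilon)x+38\bigr]U\le69\,U,
\]
whatever the value of $x$.

Finally, add \eqref{eq:outside}. Since
\[
71\,U\le75(1-\varepsilon)\,U\le\alpha B|F|\le\alpha\sum_{i\in F}\varphi\bigl(a(\pi,i),B\bigr),
\]
inequality \eqref{eq:stable} follows.
\end{proof}

\begin{corollary}\label{cor:one}
Let $a_k=\lambda c_k+\eta$. For every decision tree $\pi$, the output $\sigma$ satisfies
\[
\err(\sigma)+\lambda\,\cost(\sigma)\le\err(\pi)+5\alpha\bigl(\lambda\,\cost(\pi)+\eta N^2\bigr).
\]
\end{corollary}
\begin{proof}
We may assume that $\pi$ is reduced, so $\sum_ia(\pi,i)\le\lambda\,\cost(\pi)+\eta N(N-1)$. Label each leaf of $\pi$ with the loss vector of its prediction. Sum \eqref{eq:stable} over the root states, using $\varphi(c,\eta)\le\eta+5c$. By \eqref{eq:loud}, reaching the root states adds at most $N(\eta/\varepsilon)\ln N\le\alpha\eta N$. So the total value of $\sigma$ is at most $\err(\pi)+5\alpha\sum_ia(\pi,i)+2\alpha\eta N$, which gives the claim.
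\end{proof}

\paragraph{Complexity:}
Recall that $2^\Lambda=O(NW/\eta)$. There are at most $2^{\Lambda+1}N$ states, and each accepts at most $NW/\eta$ replacements. Each list has at most $(M+2)4^\Lambda$ offers. A filter takes at most $2NV/\eta$ steps, because $J$ starts at or above $-NV$ and never exceeds $NV$. Building a tree from an offer is a recursion of depth at most $\Lambda+1$, whose calls at each level concern disjoint sets. All numbers are rationals of polynomial length. The running time is therefore polynomial in the input size, $W$ and $1/\eta$.

\section{Pruning for Every Budget}
It remains to remove the additive term from Corollary~\ref{cor:one} and to serve all values of $\lambda$ with one tree.

\begin{theorem}\label{thm:main}
A deterministic algorithm, running in time polynomial in the input size and $W$, outputs a tree $\cT^*$ with at most $N$ leaves such that \eqref{eq:main} holds for every $\lambda\ge0$ and every decision rule $\pi$, with $\rho=O(\log(2NW))$.
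\end{theorem}
\begin{proof}
Let $\eta$ be the largest power of $1/2$ with $20\alpha\eta N^4<1$, where $\alpha$ depends on $\eta$ through \eqref{eq:const}. Then $1/\eta=O(N^4\log(2NW))$ and $\alpha=O(\log(2NW))$. For each power of two $\mu$ in the interval $[\eta N^2/c_{\max},\,2NW/c_{\min}]$, let $\sigma_\mu$ be the tree of Corollary~\ref{cor:one} with $\lambda=\mu$. Let $\mathcal F$ consist of these polynomially many trees and the best single leaf.

We claim that for all $\lambda\ge0$ and all trees $\pi$, some $\sigma\in\mathcal F$ satisfies
\begin{equation}\label{eq:family}
\err(\sigma)+\lambda\,\cost(\sigma)\le\err(\pi)+20\alpha\lambda\,\cost(\pi).
\end{equation}
Assume that $\pi$ is reduced. The single leaf suffices if $\pi$ is a leaf or if $\lambda\ge NW/c_{\min}$. Otherwise, let $c$ be the largest cost of a feature in $\pi$, so that $c\le\cost(\pi)\le N^2c$. Whenever $\mu c\ge\eta N^2$, Corollary~\ref{cor:one} gives
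\begin{equation}\label{eq:grid}
\err(\sigma_\mu)+\mu\,\cost(\sigma_\mu)\le\err(\pi)+10\alpha\mu\,\cost(\pi).
\end{equation}
Let $\mu_0$ be the least power of two with $\mu_0c\ge\eta N^2$. It lies in the chosen interval.

If $\lambda\ge\mu_0$, round $\lambda$ up to a power of two and apply \eqref{eq:grid}. If $\lambda<\mu_0$, note that $10\alpha\mu_0\,\cost(\pi)\le20\alpha\eta N^4<1$. Errors are integers, so \eqref{eq:grid} forces $\err(\sigma_{\mu_0})\le\err(\pi)$. Thus $\sigma_{\mu_0}$ satisfies \eqref{eq:family} at $\lambda=0$ and at $\lambda=\mu_0$, and by linearity at every value in between. This proves the claim.

Now group the trees of $\mathcal F$ with positive cost by the interval $(2^{j-1},2^j]$ that contains their cost. Keep one tree of least error from each group. Let $\cT^*$ run the kept trees one after another in increasing order of $j$, reducing after each step.

Stopping after group $j$ is a pruning of $\cT^*$ with cost at most $2^{j+1}$. Its leaves refine those of the tree kept from group $j$, so its error is no larger. The members of $\mathcal F$ with zero cost are matched by pruning at the root. Hence for every $\sigma\in\mathcal F$, some pruning has no larger error and at most four times the cost. This gives \eqref{eq:main} with $\rho=80\alpha$. For a randomized $\pi$, take expectations.
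\end{proof}

Minimizing $\err+\lambda\,\cost$, as the linear program of \cite{nan16a} does, finds the prunings on the lower convex hull of the cost--error points. A budget between two vertices of this hull is met by mixing two prunings. Both are prunings of the same tree, so one coin toss per example implements the mixture.

\begin{corollary}\label{cor:budget}
Let $b>0$, and let $e^*$ be the least error of any rule, randomized or not, of cost at most $b$.
\begin{enumerate}
\item A mixture of at most two prunings of $\cT^*$, computable in polynomial time, has error at most $e^*$ and cost at most $\rho b$.
\item If $e^*=0$, a single pruning has error zero and cost at most $\rho b$.
\item For every $\gamma>0$, a single pruning has error at most $(1+\gamma)e^*$ and cost at most $(1+1/\gamma)\rho b$.
\end{enumerate}
\end{corollary}
\begin{proof}
Minimize the error over the pruning polytope with the added constraint $\cost\le\rho b$. An optimal vertex lies on an edge or at a vertex of the original polytope, so it mixes at most two prunings. By linear programming duality and \eqref{eq:main}, its error is
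\[
\max_{\lambda\ge0}\Bigl(\min_{\cT}\bigl[\err(\cT)+\lambda\,\cost(\cT)\bigr]-\lambda\rho b\Bigr)\le e^*.
\]
If $e^*=0$, every pruning in the mixture has error zero, and we take the cheapest one. For the last part with $e^*>0$, apply \eqref{eq:main} with $\lambda=\gamma e^*/(\rho b)$.
\end{proof}

In decision region determination, we are given $N$ hypotheses, tests with costs, and regions $D_1,\dots,D_M\subseteq S$. Testing may stop once all consistent hypotheses lie in one region.

\begin{corollary}
Under the uniform prior, decision region determination has a deterministic polynomial-time $O(\log N)$-approximation for expected cost, with no restriction on the number, size or overlap of the regions.
\end{corollary}
\begin{proof}
Set $\ell_i(m)=\one[i\notin D_m]$. The feasible strategies are exactly the trees of error zero. Output the cheapest zero-error pruning of $\cT^*$, and apply part 2 of Corollary~\ref{cor:budget}.
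\end{proof}

The logarithm is necessary, as is already known for error-free trees \cite{cls}. We include the standard reduction in our notation.

\begin{theorem}
Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:main} cannot hold with $\rho=o(\log N)$, even for two classes, binary features and unit costs.
\end{theorem}
\begin{proof}
Take a set cover instance with $q$ elements and optimum $r$. Create one feature for each set, one positive example for each element recording its memberships, and $q$ negative examples that are all zero. Reading an optimal cover gives error zero at cost at most $2qr$. In any tree of error zero, the features on the all-zero path form a cover, and all $q$ negative examples read them. The cheapest zero-error pruning of $\cT^*$ therefore yields a cover of size at most $2\rho r$. Approximating set cover within some constant multiple of $\log q$ is NP-hard \cite{raz}.
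\end{proof}

\section{Conclusion}
Growing and then pruning attains the best possible polynomial-time guarantee, up to a constant factor, for the empirical tradeoff between error and feature cost. One tree serves every budget, matches the loss of every adaptive rule, and pays a logarithmic factor in cost whatever the number of classes.

Like the pruning objective of \cite{nan16a}, the guarantee concerns the given sample, or a distribution given explicitly as a list. It is informative for discrete or quantized features, and it does not address generalization. The constants and the degree of the running time are large, and we make no practical claim. Matching a nonzero error exactly u!ses a mixture of two prunings. Whether a single deterministic tree with that guarantee can be found in polynomial time is left open.

\end{document}
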